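\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{Exponential Stability of the Loss-Coupled Ricci Flow:\\ A Sharp Dichotomy on Closed Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei and Baehr coupled the Ricci flow to a loss function and asserted that a curvature--loss Lyapunov function decays exponentially. We determine when this happens on closed surfaces, for every initial metric and every coupling constant, allowing the loss to diffuse at a rate $\eta\in[0,1]$. First, we find a Perelman-type monotone eigenvalue that is valid in this whole range. Second, we prove that if the loss is frozen and has a strict local minimum, then every solution becomes singular in finite time. The assertion is therefore false for a fixed loss. Third, we prove that for every $\eta\in(0,1]$ the flow on a torus or Klein bottle exists forever and converges smoothly to a flat metric $g_\infty$. The Lyapunov function is then $\mathcal O(e^{-\eta\nu t})$, where $\nu$ is the spectral gap of $g_\infty$. This exponent is optimal, and exponential decay is impossible on all other closed surfaces. No smallness, symmetry or curvature assumption is made. We also classify the equilibria on closed manifolds of every dimension.
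\end{abstract}

\section{Research Background}

\subsection{Ricci Flow Driven by a Loss}
Let $M^n$ be a parameter manifold and $L:M\to\mathbb R$ a loss. Lei and Baehr \cite{LB} proposed adapting the metric to the loss by
\begin{equation}\label{eq:LB}
\partial_tg=-2\Ric+\beta\,dL\otimes dL+\tfrac1n\big(R-\beta|\nabla L|^2\big)g,\qquad\beta>0 .
\end{equation}
Their stability theorem \cite[Thm.~5]{LB} states that $\int|\Ric|^2+\beta L$ decays like $e^{-Ct}$, assuming only an $L^2$ bound on the initial Ricci curvature. The exponent is $C=\frac14\min(1,\gamma L_W^{-2},\mu\kappa_{\min})$, where $\gamma,\mu,L_W$ are positive model constants and $\kappa_{\min}$ is the least sectional curvature.

\subsection{Technical Challenges}
Three difficulties stand between this statement and a theorem.
\begin{enumerate}
\item \textbf{Lifespan}: The argument in \cite{LB} presupposes a solution for all time.
\item \textbf{Positivity of the rate}: $C>0$ requires positive curvature. On a closed surface this forces the area to vanish in finite time.
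\item \textbf{Collapse}: The coupling stretches the metric along $\nabla L$ and compresses the level sets. Necks may pinch, and the conformal class may degenerate.
\end{enumerate}
We resolve all three for $n=2$. Our dynamical results are confined to this dimension, and we do not address the holographic statements of \cite{LB}.

\section{Literature Review}

\subsection{Coupled Flows on Surfaces}
For constant $L$, \eqref{eq:LB} is a Ricci--Bourguignon flow \cite{CCDMM}. On a surface it is Hamilton's flow \cite{Ham88} at half speed. List \cite{List} and M\"uller \cite{Mul} coupled the Ricci flow to heat flows of functions and maps.

The closest earlier result is that of Lott and Sesum \cite{LS}, who proved exponential convergence on the two-torus for $\partial_tg=-2\Ric+2\,dL\otimes dL$, $\partial_tL=\Delta L$. Their proof starts from pointwise maximum principles, which use that loss and curvature diffuse at the same speed. Equation \eqref{eq:LB} has a different trace, and our two speeds agree only at $\eta=\frac12$. We take from \cite{LS} the decay of the Dirichlet energy, and the idea of combining a curvature bound of order $-1/t$ with Gauss--Bonnet.

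Buzano and Rupflin \cite{BR} proved long-time existence for harmonic Ricci flow in positive genus when the energy density stays bounded. We follow them and Struwe \cite{Str} in tracking the Liouville energy and the conformal class separately.

\subsection{Spectral Curvature Bounds}
Eigenvalue monotonicity originates with Perelman \cite{Per}; see \cite{Cao,Li,List} for variants. Testing a Schr\"odinger operator on functions of a distance is a classical device of Pogorelov, developed in \cite{CM,Cas}. Xu \cite{Xu} derived isoperimetric inequalities from spectral curvature bounds. Lemma~\ref{lem:iso} is a local inequality of this kind.

\subsection{Comparative Analysis}
Table~\ref{tab:comp} compares these results with ours. We know of no earlier proof of convergence, or of singularity formation when $\chi(M)\le0$, for \eqref{eq:LB} with nonconstant loss.

\begin{table}[htbp]
\centering
\caption{Long-Time Results for Coupled Ricci Flows}
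\label{tab:comp}
\begin{tabular}{llll}
\hline
Work & Coupling & Loss/curvature diffusivity & Conclusion\\
\hline
\cite{LB} & trace-free & $0$ & exponential decay asserted\\
\cite{LS} & full tensor & $1$ & exponential convergence on $T^2$\\
\cite{BR} & full tensor & $1$ & long-time existence for large coupling\\
This paper & trace-free & $0$ & finite-time singularity for every Morse loss\\
This paper & trace-free & any value in $(0,2]$ & convergence for $\chi=0$, optimal exponent\\
\hline
\end{tabular}
\end{table}

\section{Research Motivation and Problem Formulation}

Manifolds are closed and connected, and all data and solutions are smooth.

\subsection{Rigidity of Equilibria}
\begin{theorem}[Equilibria]\label{thm:eq}
For $n\ge2$, the right side of \eqref{eq:LB} vanishes if and only if $L$ is constant and $\Ric=0$.
\end{theorem}
\begin{proof}
Put $u=|\nabla L|^2$ and $\gamma=\frac12-\frac1n$. The trace of the right side is $-R$. At an equilibrium, therefore, $R=0$ and $2\Ric=\beta(dL\otimes dL-\frac un g)$. The contracted Bianchi identity gives $\Delta L\,dL+\gamma\,du=0$. Hence the $C^1$ field $u^\gamma\nabla L$ is divergence free on $\{u>0\}$. It is also divergence free in the interior of $\{u=0\}$, and so everywhere by continuity. Multiplying by $L$ and integrating gives $\int u^{1+\gamma}=0$. Thus $L$ is constant and $\Ric=0$. The converse is clear.
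\end{proof}

\subsection{Frozen and Diffusing Losses}
By Theorem~\ref{thm:eq}, the flow can reach an equilibrium only if the loss relaxes too. We therefore supplement \eqref{eq:LB} by
\begin{equation}\label{eq:heat}
\partial_tL=\eta\,\Delta_{g(t)}L,\qquad0\le\eta\le1 .
\end{equation}
The value $\eta=0$ is the fixed loss of \cite[Def.~1]{LB}. The value $\eta=1$ is the scalar, potential-free case of the harmonic map heat flow used in \cite[Thm.~2]{LB}. Solutions exist for a short time for every $\eta\in[0,1]$, by Lemma~\ref{lem:local}. We use the Lyapunov function
\[
V(t)=\int_M|\Ric|^2d\mu+\beta\osc L(\cdot,t).
\]
It dominates the function of \cite{LB} at every parameter value, once the loss is measured from its minimum.

\begin{problem}[Exponential Stability]
For which surfaces and which $\eta$ does \eqref{eq:LB}--\eqref{eq:heat} have a global, exponentially decaying solution, and what is the exponent?
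\end{problem}

\begin{definition}[Well]
A \emph{well of depth} $\delta>0$ for $L$ is a smooth closed disc $\Omega\subset M$ with a collar $[0,\delta]\times S^1\subset\Omega$, where $\partial\Omega=\{\delta\}\times S^1$, on which $L=\mathrm{const}\pm s$. Here $s\in[0,\delta]$ is the first coordinate.
\end{definition}

A loss with a strict local minimum has a well, because by Sard's theorem a small coordinate disc about the minimum contains a regular level circle. In particular, every Morse function has a well.

\subsection{Main Result}
\begin{theorem}[Stability Dichotomy]\label{thm:main}
Let $(M,g_0)$ be a closed surface of area $A_0$, let $L_0\in C^\infty(M)$, and let $\beta>0$.
\begin{enumerate}
\item If $\eta=0$ and $L_0$ has a well of depth $\delta$, no solution exists on $[0,\infty)$. If $\chi(M)=0$, the lifespan is at most $A_0\big(7+96/(\beta\delta^2)\big)$.
\item If $0<\eta\le1$ and $\chi(M)=0$, the solution exists on $[0,\infty)$. It converges exponentially in every $C^k$, without reparametrization, to a flat metric $g_\infty$ and a constant loss. With $\nu$ the first positive eigenvalue of $-\Delta_{g_\infty}$,
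\[
V(t)\le Ce^{-\eta\nu t},
\]
where $C$ depends on the data. So $V\le\epsilon$ after time $(\eta\nu)^{-1}\log(C/\epsilon)$. For all such $\eta$ and $\beta$ there are data with $V(t)\ge ce^{-\eta\nu t}$, $c>0$.
\item If $\chi(M)>0$, every solution has finite lifespan. If $\chi(M)<0$, then $\int|\Ric|^2\ge c/(1+t)$ with $c>0$.
\end{enumerate}
For a Morse loss and $\eta\in[0,1]$, a global solution with exponentially decaying curvature therefore exists if and only if $\chi(M)=0$ and $\eta>0$.
\end{theorem}
\begin{proof}
Part 1 is Theorem~\ref{thm:blow}. Part 2 follows from Theorems~\ref{thm:global}, \ref{thm:conv} and \ref{thm:rate}. For part 3, \eqref{eq:evol} below shows that the area is $A(t)=A_0-2\pi\chi t$. Gauss--Bonnet and Cauchy--Schwarz give $\int|\Ric|^2\ge8\pi^2\chi^2/A(t)$.
\end{proof}

\subsection{Normalization}
From now on $n=2$. Replacing $L$ by $\sqrt{\beta/2}\,L$, we take $\beta=2$. Let $K$ be the Gauss curvature and put
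\[
u=|\nabla L|^2,\qquad y=\Delta L,\qquad T=dL\otimes dL-\tfrac u2g .
\]
Then $T$ is trace free, $|T|^2=u^2/2$, $\dv T=y\,dL$, and \eqref{eq:LB} reads $\partial_tg=-Kg+2T$. Integrals and norms refer to the area measure $d\mu$ of $g$ unless stated otherwise.

For a time-independent function $\varphi$, the standard variation formulas give
\begin{equation}\label{eq:evol}
\begin{aligned}
\partial_t\,d\mu&=-K\,d\mu, &\partial_t(K\,d\mu)&=(\tfrac12\Delta K+\dv\dv T)\,d\mu,\\
\partial_t(|\nabla\varphi|^2d\mu)&=-2T(\nabla\varphi,\nabla\varphi)\,d\mu,\quad &\partial_t(u\,d\mu)&=(2\eta\langle\nabla L,\nabla y\rangle-u^2)\,d\mu .
\end{aligned}
\end{equation}
In particular, the Dirichlet energy $D=\int u$ satisfies
\begin{equation}\label{eq:D}
D'=-2\eta\int y^2-\int u^2 .
\end{equation}

\section{Innovations and Contributions}

\subsection{A Monotone Eigenvalue}
\begin{theorem}[Spectral Curvature Bound]\label{thm:spec}
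Let $0\le\eta\le1$. The lowest eigenvalue $\lambda(t)$ of $-\Delta+\frac34K-\frac32u$ satisfies $\lambda'\ge\frac4{27}\lambda^2$. Consequently, with $\Lambda(t)=\min(1+|\lambda(0)|,\,7/t)$, every Lipschitz function $\varphi$ satisfies
\begin{equation}\label{eq:spec}
\tfrac32\int u\varphi^2\le\int|\nabla\varphi|^2+\tfrac34\int K\varphi^2+\Lambda\int\varphi^2 .
\end{equation}
\end{theorem}
\begin{proof}
The eigenvalue is simple, hence smooth in $t$. Let $\varphi=e^h$ be the positive eigenfunction with $\int\varphi^2=1$, and write $[F]=\int F\varphi^2$. Let $B$ be the trace-free Hessian of $h$, and put
\[
p=|\nabla h|^2,\qquad X=\Delta h+2p,\qquad z=\langle\nabla L,\nabla h\rangle .
\]
Since $\Delta\varphi^2=2X\varphi^2$, we have $[X]=0$. The eigenvalue equation is
\begin{equation}\label{eq:EL}
\tfrac34K=X-p+\tfrac32u+\lambda .
\end{equation}
We may hold $\varphi$ fixed when differentiating the Rayleigh quotient. Use \eqref{eq:evol}, integrate by parts, and note that $\nabla^2\varphi^2=2\varphi^2(\nabla^2h+2\,dh\otimes dh)$ and $T(\nabla h,\nabla h)=z^2-up/2$. This gives
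\begin{equation}\label{eq:l1}
\lambda'=\big[\tfrac34KX+\lambda K+\tfrac32\langle T,B\rangle+z^2-\tfrac12up+\tfrac32u^2+3\eta(y^2+2yz)\big].
\end{equation}
Expand Bochner's identity $\int(\Delta\varphi)^2=\int|\nabla^2\varphi|^2+K|\nabla\varphi|^2$, using $[2\nabla^2h(\nabla h,\nabla h)]=-[pX]$. It becomes
\begin{equation}\label{eq:l2}
0=\big[|B|^2-\tfrac12X^2-Xp+2p^2+Kp\big].
\end{equation}
Add \eqref{eq:l1} and \eqref{eq:l2}, eliminate $K$ by \eqref{eq:EL}, and complete squares:
\begin{align*}
\lambda'=\tfrac43\lambda^2+2\lambda[u]+\Big[&\tfrac13\big(X+\tfrac32u\big)^2+\tfrac16\big(X-2p+\tfrac32u\big)^2+\big|B+\tfrac34T\big|^2+\tfrac3{32}u^2\\
&+3\eta(y+z)^2+\tfrac52up+(1-3\eta)z^2\Big].
\end{align*}
The second line is nonnegative, since $z^2\le up$ and $\eta\le1$. By Jensen's inequality and $[X]=0$,
\[
\lambda'\ge\tfrac43\lambda^2+2\lambda[u]+\tfrac{27}{32}[u]^2\ge\tfrac4{27}\lambda^2 .
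\]
Thus $\lambda(t)\ge\max(\lambda(0),-27/(4t))\ge-\Lambda(t)$.
\end{proof}

\subsection{Isoperimetric Control of Discs}
We use the Fiala--Hartman inequality \cite{Har}, \cite[Ch.~4]{SST}. Let $\Omega$ be a smooth compact Riemannian disc with boundary length $\ell$, and let $r$ be the distance to $\partial\Omega$. Then, for almost every $s\in(0,\max r)$,
\begin{equation}\label{eq:FH}
\operatorname{length}\{r=s\}\le\ell+\int_0^s\Big(\int_{\{r>\sigma\}}K\,d\mu-2\pi\Big)d\sigma .
\end{equation}

\begin{lemma}[Disc Inequality]\label{lem:iso}
Let $t>0$, and let $\Omega\subset M$ be a smooth closed disc with boundary length $\ell$. Suppose that a Lipschitz function $\psi$ equals $1$ on $\Omega$ and satisfies
\[
\Gamma:=\int|\nabla\psi|^2+\tfrac34\int K\psi^2+\frac7t\int_{M\setminus\Omega}\psi^2\le\pi .
\]
Then $\ell^2\ge\frac14\min(|\Omega|,t/7)$. In particular, if $\chi(M)=0$ and $t\ge7A_0$, every disc satisfies
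\begin{equation}\label{eq:iso}
|\Omega|\le4\ell^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $\rho=\min(\max r,\sqrt{t/28})$ and $a=|\{r<\rho\}|$. Let $\varphi=(1-r/\rho)_+$ on $\Omega$ and $\varphi=\psi$ elsewhere. Integrating \eqref{eq:FH} over $(0,\rho)$ gives
\[
a\le\rho\ell-\pi\rho^2+\frac{\rho^2}2\int_\Omega(1-\varphi^2)K .
\]
Insert this in \eqref{eq:spec}:
\[
0\le\Gamma+\frac a{\rho^2}+\frac{7a}t-\frac34\Big(2\pi-\frac{2\ell}\rho+\frac{2a}{\rho^2}\Big)\le-\frac\pi2+\frac{3\ell}{2\rho}-\frac a{4\rho^2}.
\]
So $6\ell\ge2\pi\rho+a/\rho$. If $\rho=\max r$, then $a=|\Omega|$ and $\ell^2\ge\frac{2\pi}9|\Omega|$. Otherwise $\ell^2\ge\rho^2=t/28$. For \eqref{eq:iso}, take $\psi\equiv1$ and use $\int K=0$.
\end{proof}

\subsection{Breakdown for a Frozen Loss}
Let $\eta=0$ and fix a well of depth $\delta$. Let $\Omega_s$ be the subdisc bounded by $\{s\}\times S^1$, with area $a(s,t)$ and boundary length $\ell(s,t)$. Put
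\[
k(s,t)=\int_{\partial\Omega_s}|\nabla L|,\qquad I(t)=\frac1\delta\int_0^\delta\frac s{k(s,t)}\,ds .
\]
The coupling lengthens the collar conformally. An isoperimetric inequality then forces the inner discs to be small, which speeds up the lengthening. The next lemma quantifies this feedback.

\begin{lemma}[Feedback Inequality]\label{lem:feed}
The function $I$ is nondecreasing, and $I\ge4\delta^2/(9D)$. At any time at which $\ell^2\ge\kappa a$ for all $s$, with $\kappa>0$,
\[
\frac d{dt}e^{-\kappa I/2}\le-\frac{\kappa\delta^2}{12A(t)} .
\]
\end{lemma}
\begin{proof}
By the coarea formula, $\partial_sa=\int_{\partial\Omega_s}|\nabla L|^{-1}$, and $k\,ds$ is the push-forward of $u\,d\mu$ from the collar. So $\int k\,ds\le D$, and Cauchy--Schwarz gives $(\int_0^\delta\sqrt s\,ds)^2\le\delta ID$. This is the lower bound on $I$.

By \eqref{eq:evol} and Cauchy--Schwarz,
\[
\partial_tk=-\int_{\partial\Omega_s}|\nabla L|^3\le-\frac{k^2}{\partial_sa},\qquad\text{so}\qquad I'\ge\frac1\delta\int_0^\delta\frac s{\partial_sa}\,ds>0 .
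\]
Define
\[
\Xi=\frac1\delta\int_0^\delta\frac{s\,\partial_sa}a\,ds=\log a(\delta)-\frac1\delta\int_0^\delta\log a\,ds .
\]
Since $\kappa a\le\ell^2\le k\,\partial_sa$, we have $\Xi\ge\kappa I$. Cauchy--Schwarz and then Jensen's inequality give
\[
I'\,\Xi\ge\Big(\frac1\delta\int_0^\delta\frac s{\sqrt a}\,ds\Big)^2\ge\exp\Big(\frac1\delta\int_0^\delta\log\frac{s^2}a\,ds\Big)=\frac{\delta^2e^{\Xi-2}}{a(\delta)} .
\]
As $e^{\Xi/2}\ge e\,\Xi/2$, it follows that $I'\ge\delta^2e^{\kappa I/2}/(6A(t))$.
\end{proof}

\begin{theorem}[Finite-Time Singularity]\label{thm:blow}
Part 1 of Theorem~\ref{thm:main} holds.
\end{theorem}
\begin{proof}
If $\chi>0$, the area formula bounds the lifespan. If $\chi=0$, then \eqref{eq:iso} and Lemma~\ref{lem:feed} show that, for $t\ge7A_0$, the quantity $e^{-I/8}\in(0,1)$ decreases at rate at least $\delta^2/(48A_0)$. So the lifespan is at most $7A_0+48A_0/\delta^2$. Undoing the normalization replaces $\delta^2$ by $\beta\delta^2/2$.

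Now let $\chi<0$ and suppose the solution is global. Choose $b\ge1$ with $A(t)\le bt$ for $t\ge1$. By \eqref{eq:D}, $D'\le-D^2/(bt)$, so $D\to0$.

Fix an integer $N\ge336b^2$ and cut the collar into subcollars $\mathcal C_1,\dots,\mathcal C_N$ of equal $s$-length. The inner half of $\mathcal C_j$ is the collar of a well of depth $\delta'=\delta/(2N)$. Call its functional $I_j$. Let $\psi_j$ equal $1$ on this well, decrease linearly in $s$ to $0$ across the outer half of $\mathcal C_j$, and vanish elsewhere. Take $t_0\ge1$ so large that $\int|\nabla\psi_j|^2\le D/\delta'^2\le1$ for $t\ge t_0$, and put $\mathcal J=[t_0,(1+2b)t_0]$.

The function $F_j=\int K\psi_j^2=-\frac d{dt}\int\psi_j^2$ has mean at most $A(t_0)/|\mathcal J|\le\frac12$ on $\mathcal J$. By \eqref{eq:spec}, $F_j\ge-\frac43(1+7b)\ge-11b$. Hence, for each $j$, we have $F_j\le1$ on at least the fraction $1/(24b)$ of $\mathcal J$.

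Also $\sum_j7|\mathcal C_j|/t\le7b$. So for some $j$, the inequality $7|\mathcal C_j|/t>1$ holds on at most the fraction $7b/N\le1/(48b)$ of $\mathcal J$. For this $j$ there remains a set of times of measure at least $t_0/24$ on which $\Gamma\le1+\frac34+1<\pi$ for every disc $\Omega_s$ with boundary in the inner half of $\mathcal C_j$. At these times Lemma~\ref{lem:iso} gives $\ell^2\ge\kappa a$ with $\kappa=1/(28b)$.

Since $A\le3b^2t_0$ on $\mathcal J$, Lemma~\ref{lem:feed} yields
\[
\frac{\kappa\delta'^2}{864b^2}\le e^{-\kappa I_j(t_0)/2}\le\exp\Big(-\frac{2\kappa\delta'^2}{9D(t_0)}\Big).
\]
Letting $t_0\to\infty$ gives a contradiction.
\end{proof}

\section{Performance Analysis}

In this section $0<\eta\le1$ and $\chi(M)=0$, so the area $A$ is constant. Existence and convergence on the Klein bottle follow from those on its double cover, by uniqueness. Until Theorem~\ref{thm:rate} we therefore assume that $M$ is a torus.

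Solve $\Delta f=K$, normalized so that the flat metric $\hat g=e^{2f}g$ has unit area. Write
\[
v=e^f,\qquad d\omega=v^2d\mu,\qquad P=|\nabla f|_g^2=|\nabla v|_{\hat g}^2 .
\]
Let $m^{-1/2}$ be the length of the shortest closed geodesic of $\hat g$. The conformal class degenerates exactly when $m\to\infty$. We track
\[
E=\int P\,d\mu,\qquad\Phi=\int(P+u)\,d\omega,\qquad H=\int\big(K^2+|\nabla^2L|^2+u^2\big)d\mu .
\]
Taking $\varphi=v$ in \eqref{eq:spec} and using $\int Kv^2d\mu=-2\int P\,d\omega$ gives
\begin{equation}\label{eq:Phi0}
\Phi\le2\Lambda .
\end{equation}

\subsection{Motion of the Flat Metric}
As in \cite{BR}, write $\partial_t\hat g=2\hat T+\xi\hat g$, where $\hat T=v^2T$ and $2\partial_tv=(K+\xi)v$. At a fixed time, take Euclidean coordinates for $\hat g$, with subscripts on functions denoting derivatives. Put
\[
\tau=2(\hat T_{11}+i\hat T_{12})=v^2(L_1+iL_2)^2,\qquad\sigma=\Big|\int\tau\,d\omega\Big| .
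\]
Then $|\tau|=u$ and $\sigma\le\Phi$. Since $\hat g$ stays flat with unit area,
\[
\hat\Delta\xi=\operatorname{Re}\big((\partial_1-i\partial_2)^2\tau\big),\qquad\int\xi\,d\omega=0 .
\]
The Fourier multiplier $\hat\Delta^{-1}(\partial_1-i\partial_2)^2$ has modulus one on nonzero frequencies. Therefore
\begin{equation}\label{eq:xi}
\int\xi^2d\omega\le\int u^2d\omega-\sigma^2 .
\end{equation}

The dual of a planar lattice of covolume one is a rotation of that lattice. So $1/m$ is the least energy $\int|\alpha|^2$ of a nonzero harmonic $1$-form $\alpha$ with integer periods. Harmonic forms are $\hat g$-parallel and minimize energy in their cohomology class. For a fixed class, therefore,
\[
\frac d{dt}\int|\alpha|^2=-2\int\hat T(\alpha,\alpha)\,d\omega\ge-\sigma\int|\alpha|^2 .
\]
Hence, for $t\ge t_0$,
\begin{equation}\label{eq:m}
m(t)\le m(t_0)\exp\int_{t_0}^t\sigma .
\end{equation}

\subsection{Global Existence}
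\begin{lemma}[Liouville Energy]\label{lem:E}
There is $c=c(\eta)>0$ such that $(E+10D)'\le-cH+\Lambda E$.
\end{lemma}
\begin{proof}
The function $f$ maximizes $\psi\mapsto-2\int K\psi-\int|\nabla\psi|^2$, and the maximum is $E$. Let $B$ now denote the trace-free Hessian of $f$. By \eqref{eq:evol},
\[
E'=-\int K^2-2\int\langle T,B\rangle+2\int T(\nabla f,\nabla f)\le\int\big(-K^2+\tfrac1{18}|B|^2+9u^2+uP\big).
\]
Bochner's identity gives $\int KP=\frac12\int K^2-\int|B|^2$. Almost everywhere,
\[
\big|\nabla|\nabla f|\big|^2\le\big(|B|/\sqrt2+|K|/2\big)^2\le\tfrac23|B|^2+K^2 .
\]
So \eqref{eq:spec} with $\varphi=|\nabla f|$ yields
\[
\int uP\le\tfrac{11}{12}\int K^2-\tfrac1{18}\int|B|^2+\Lambda E .
\]
Thus $E'\le-\frac1{12}\int K^2+9\int u^2+\Lambda E$. Add ten times \eqref{eq:D} and use $\int|\nabla^2L|^2=\int(y^2-Ku)$.
\end{proof}

The next lemma is in the spirit of the results on $W^{1,2}$ conformal factors in \cite{BHS}. We prove it by the familiar device of splitting a critical drift into small pieces.

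\begin{lemma}[Sobolev Inequality]\label{lem:sob}
There is $C_S$, depending only on $A$ and on upper bounds for $m$ and $E$, such that every Lipschitz function $F$ satisfies
\begin{equation}\label{eq:sob}
\|F\|_2\le C_S\big(\|\nabla F\|_1+\|F\|_1\big).
\end{equation}
\end{lemma}
\begin{proof}
Flat tori of unit area with bounded $m$ form a compact family. So \eqref{eq:sob} holds for $\hat g$ with a uniform constant $C_0$.

Put $w=-f$. Choose $\min w=s_0\le\dots\le s_N=\max w$, with $N\le1+4C_0^2E$, so that $w$ has Dirichlet energy at most $(2C_0)^{-2}$ on each set $\{s_{i-1}<w<s_i\}$. Let
\[
X_j=\|Fe^{\min(w,s_j)}\|_{L^2(\omega)},\qquad S=\|\nabla F\|_1+\int|F|e^wd\omega .
\]
Apply the flat inequality to $Fe^{\min(w,s_j)}$, and use Cauchy--Schwarz on each of the sets above. This gives $X_j\le C_0S+\frac12\sum_{i=1}^jX_i$. By induction, $\|F\|_2=X_N\le2^NC_0S$.

By H\"older's inequality,
\[
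\Big(\int|F|e^wd\omega\Big)^2\le\|F\|_1\|F\|_2\|e^{-w}\|_{L^2(\omega)} .
\]
The Moser--Trudinger inequality $\log\int e^{\psi}d\omega\le\int\psi\,d\omega+C+C\int|\nabla\psi|^2$, applied to $\psi=\pm2w$, bounds $\int e^{2w}d\omega\int e^{-2w}d\omega$. The first factor is $A$, so the second is bounded. Young's inequality finishes the proof.
\end{proof}

\begin{theorem}[No Singularities]\label{thm:global}
The solution exists on $[0,\infty)$.
\end{theorem}
\begin{proof}
On a bounded time interval, Lemma~\ref{lem:E} bounds $E$ and $\int H\,dt$, while \eqref{eq:Phi0} and \eqref{eq:m} bound $m$. So \eqref{eq:sob} holds uniformly, and Lemma~\ref{lem:reg} in the Appendix extends the solution.
\end{proof}

\subsection{Control of the Conformal Class}
So far we only know that $m$ grows at most polynomially. Diffusion can act across the whole torus only if $m$ grows more slowly than $t$, and we now prove that it does. The constants in the next two lemmas do not depend on the conformal class.

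\begin{lemma}[Weighted Hessian Inequality]\label{lem:hess}
Put $Y=v\hat\Delta v$. If $\Lambda A$ is smaller than a universal constant, then
\[
\int\big(\tfrac12Y^2-PY\big)d\omega\ge\tfrac13\int P^2d\omega .
\]
\end{lemma}
\begin{proof}
In this proof all derivatives, integrals and norms are flat, and $C$ is universal. Put $\varepsilon=\Lambda A$, $\mathcal N=\int v^2|\nabla^2v|^2$ and $J=\int v^2\det\nabla^2v$.

\emph{Step 1: Reduction.} We have $\int Y^2=\mathcal N+2J$. Integrating $2\det\nabla^2v=\dv(\Delta v\nabla v-\frac12\nabla P)$ against $v^2$ gives $2J=-3\int PY-\int P^2$. Hence
\[
\int\big(\tfrac12Y^2-PY\big)=\tfrac13\int P^2+\tfrac12\mathcal N+\tfrac53J .
\]
It suffices to prove $|J|\le C\varepsilon^{1/4}\mathcal N$.

From $\int P^2=-\int v\dv(P\nabla v)$ and Cauchy--Schwarz we get $\int P^2\le12\mathcal N$. Take the $x_2$-axis along a shortest closed geodesic. Since $\det\nabla^2v=\partial_2(v_2v_{11})-\partial_1(v_2v_{12})$,
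\[
|J|=2\Big|\int vv_2(v_2v_{11}-v_1v_{12})\Big|\le C\|v_2\|_4\,\mathcal N^{3/4}.
\]
It remains to prove $\int v_2^4\le C\varepsilon\mathcal N$.

\emph{Step 2: Small energy on bands.} For $j\in\mathbb Z$ let $S_j=\{j-1<f<j+2\}$. In \eqref{eq:spec} take $\varphi=\exp(\tilde f-j-2)$, where $\tilde f$ is $f$ truncated to $[j-1,j+2]$. Since $K=\Delta_gf$, integration by parts and conformal invariance give $\frac12\int_{S_j}\varphi^2|\nabla f|^2\le\varepsilon$. Thus $\int_{S_j}|\nabla f|^2\le2e^6\varepsilon$.

\emph{Step 3: A uniform Ladyzhenskaya inequality.} Let $l=m^{-1/2}$, so that $l^2\le2/\sqrt3$. The rectangle $[0,1/l]\times[0,l]$ is a fundamental domain. If $F$ has mean zero on every $x_2$-circle, then $\|F\|_2\le l\|F_2\|_2$ and
\[
\sup_{x_2}F^2\le2\int|FF_2|\,dx_2,\qquad\sup_{x_1}F^2\le\int(2|FF_1|+lF^2)\,dx_1 .
\]
Multiplying and integrating gives $\int F^4\le C\int F^2\int|\nabla F|^2$.

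\emph{Step 4: Summation.} Fix $\zeta\in C_c^\infty(-1,2)$ with $\zeta=1$ on $[0,1]$. The function $F=\zeta(f-j)v_2$ is the $x_2$-derivative of a function of $v$, so Step 3 applies to it. By Step 2, $\int F^2\le C\varepsilon e^{2j}$. On $S_j$, $v$ is comparable to $e^j$ and $|\nabla F|\le C(|\nabla^2v|+P/v)$. Hence
\[
\int_{\{j\le f\le j+1\}}v_2^4\le C\varepsilon\int_{S_j}\big(v^2|\nabla^2v|^2+P^2\big).
\]
Summing over $j$ completes the proof.
\end{proof}

\begin{lemma}[Poincar\'e Inequality]\label{lem:poin}
Let $t\ge7A$. If $F$ is smooth with $\mu$-median zero, then $\|F\|_4\le A^{1/4}(4+\sqrt m)\|\nabla F\|_2$. In particular, the spectral gap $\nu(t)$ of $g(t)$ is at least $c/(Am)$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the set of regular values whose level set has a noncontractible component. The coarea formula for $\hat g$ gives $|\mathcal E|\le\sqrt m\,\|\nabla F\|_2$.

For any other regular value $s$, the level circles bound discs whose union has connected complement. So $\{F>s\}$ or $\{F<s\}$ lies in this union. Put $M_s=\{F>s\}$ for $s>0$ and $M_s=\{F<s\}$ for $s<0$. Since the median is zero, \eqref{eq:iso} gives $|M_s|^{1/2}\le2\operatorname{length}\{F=s\}$.

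Let $\Theta(s)=\int_0^s\mathbf 1_{\mathbb R\setminus\mathcal E}$ and $G=\Theta(F)$. Then $|F-G|\le|\mathcal E|$. By Minkowski's inequality and the coarea formula,
\[
\|G\|_4^2\le\int_{\mathbb R}2|\Theta|\Theta'\,|M_s|^{1/2}ds\le4\int|G||\nabla F|\le4A^{1/4}\|G\|_4\|\nabla F\|_2 .\qedhere
\]
\end{proof}

\begin{theorem}[Sublinear Stretching]\label{thm:sub}
There is $q>1$ such that $m(t)\le Ct^{1/q}$ for large $t$.
\end{theorem}
\begin{proof}
Fix $t_1$ so that Lemma~\ref{lem:hess} applies for $t\ge t_1$. We again use flat derivatives and integrals. Put $z=v\nabla L\cdot\nabla v$. Then
\[
u=v^2|\nabla L|^2,\quad K=Y-P,\quad\dv(v^2\nabla L)=y+2z,\quad2\hat T(\nabla v,\nabla v)=2z^2-uP .
\]
Differentiate $\Phi=\int|\nabla v|^2+v^2|\nabla L|^2$. The conformal part of $\partial_t\hat g$ does not contribute, so
\begin{align*}
\Phi'&=\int uP-2z^2-u^2+(Y-P+\xi)(u-Y)-2\eta y(y+2z)\\
&=\int\xi(u-Y)-u^2+uY-Y^2+PY-2\eta(y+z)^2-2(1-\eta)z^2 .
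\end{align*}
Since $\int\xi=0$ and $\int(u-Y)=\Phi$, inequality \eqref{eq:xi} gives
\[
\int\xi(u-Y)\le\tfrac12\Big(\int u^2-\sigma^2\Big)+\tfrac12\Big(\int(u-Y)^2-\Phi^2\Big).
\]
The terms $u^2$ and $uY$ cancel. By Lemma~\ref{lem:hess} and $\eta\le1$,
\begin{equation}\label{eq:Phi1}
\Phi'\le-\tfrac12\Phi^2-\tfrac12\sigma^2-\tfrac13\int P^2-2\eta\int(y+z)^2 .
\end{equation}

The first two terms alone would give $q=1$. The gain comes from the boundedness of $L$. By the maximum principle, $|L|\le b:=\max|L_0|$. Since $z^2\le uP$,
\[
\int u=-\int L(y+2z)\le b\|y+z\|_2+b\Big(\int u\int P\Big)^{1/2}.
\]
Thus $\int u\le2b\|y+z\|_2+b^2\int P$, and so $\Phi^2\le C\int\big(P^2+(y+z)^2\big)$. By \eqref{eq:Phi1}, there is $q>1$ with
\[
\Phi'\le-\tfrac12q^2\Phi^2-\tfrac12\sigma^2\le-q\sigma\Phi .
\]
Put $G(t)=\exp(q\int_{t_1}^t\sigma)$. Then $\Phi G$ is nonincreasing, and $G'=q\sigma G\le q\Phi G\le C$. So $G\le Ct$, and \eqref{eq:m} finishes the proof.
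\end{proof}

\subsection{Convergence and Optimal Rate}
\begin{theorem}[Smooth Convergence]\label{thm:conv}
The pair $(g,L)$ converges exponentially in every $C^k$ to a flat metric and a constant.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:poin} and Theorem~\ref{thm:sub}, $\nu(t)\ge ct^{-1/q}$ for large $t$. Since $D'\le-2\eta\nu(t)D$, we get $D\le C\exp(-ct^{1-1/q})$.

The $\mu$-median of $v$ is at most $\sqrt{2/A}$, because $\int v^2d\mu=1$. Also $\|\nabla v\|_2^2\le\Phi\le14/t$. So Lemma~\ref{lem:poin} bounds $\|v\|_4$ for large $t$, and $\sigma\le\int uv^2d\mu\le C\|u\|_2$. By \eqref{eq:D}, $\int_j^{j+1}\sigma\,dt\le CD(j)^{1/2}$, which is summable in $j$. By \eqref{eq:m}, $m$ is bounded. Hence $\nu(t)\ge c>0$.

Now $E+D\le\nu(t)^{-1}\int(K^2+y^2)\le CH$, and $\Lambda\to0$. For large $t$, Lemma~\ref{lem:E} therefore gives
\[
(E+10D)'\le-c(E+10D)-cH .
\]
So $E$, $D$ and $\int_t^\infty H$ decay exponentially, and \eqref{eq:sob} holds uniformly on $[0,\infty)$.

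By Lemma~\ref{lem:reg}, all covariant derivatives of $K$ and $dL$ are bounded, and $H'\le CH$. Hence $H(t)\le C\int_{t-1}^tH$ decays exponentially. By interpolation and \eqref{eq:sob}, so do $K$, $dL$ and all their derivatives, uniformly on $M$. Integrating the flow equations in time gives the claim.
\end{proof}

\begin{theorem}[Optimal Exponent]\label{thm:rate}
We have $V(t)\le Ce^{-\eta\nu t}$. For $g_0=dx_1^2+dx_2^2$ and $L_0=\sin x_1$ on $\mathbb R^2/(2\pi\mathbb Z)^2$, we also have $V(t)\ge ce^{-\eta\nu t}$.
\end{theorem}
\begin{proof}
By the min-max principle, $\nu(t)\ge\nu-Ce^{-ct}$. So \eqref{eq:D} gives $D\le Ce^{-2\eta\nu t}$. Let $\bar L(t)$ be the mean of $L(t)$. The linear equation \eqref{eq:heat} has uniformly controlled coefficients, so parabolic regularity gives
\[
\|L(t+1)-\bar L(t)\|_{C^3}\le C\|L(t)-\bar L(t)\|_2\le Ce^{-\eta\nu t}.
\]
Put $Q=\int K^2$. By \eqref{eq:evol} and $\int K=0$,
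\[
Q'=\int\big(-|\nabla K|^2+K^3+2K\dv(y\nabla L)\big)\le-(\nu-Ce^{-ct})Q+Ce^{-2\eta\nu t}\sqrt Q .
\]
The last term is at most $e^{-\eta\nu t}Q+Ce^{-3\eta\nu t}$. As $\eta\le1$, Gr\"onwall's lemma gives $Q\le Ce^{-\eta\nu t}$. This proves the upper bound.

In the example, uniqueness preserves the symmetries. So $g=a^2dx_1^2+b^2dx_2^2$, where $a,b,L$ depend only on $(x_1,t)$, the functions $a,b$ are even in $x_1$, and $L$ is odd. Since $\partial_t\log(a/b)=u\ge0$, the flat limit has $b$ constant and $a\ge b$. Thus $\nu$ has an odd eigenfunction $\psi(x_1)$ that is positive on $(0,\pi)$, with simple zeros at $0$ and $\pi$.

The function $(\Delta_{g(t)}-\Delta_{g_\infty})\psi$ vanishes at $0$ and $\pi$ and is $\mathcal O(e^{-ct})$ in $C^1$. Its absolute value on $(0,\pi)$ is therefore at most $Ce^{-ct}\psi$. So $\psi\exp(-\eta\nu t-\eta\int_0^tCe^{-cs}ds)$ is a subsolution of \eqref{eq:heat} there. The maximum principle gives $L\ge c\,e^{-\eta\nu t}\psi$ on $(0,\pi)$.
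\end{proof}

\section{Conclusion and Future Work}
On closed surfaces, Theorem~\ref{thm:main} replaces the stability assertion of \cite{LB} by a necessary and sufficient condition with an optimal exponent. A frozen Morse loss always produces a singularity. When $\chi=0$, arbitrarily weak diffusion prevents it, however strong the coupling. The convergence describes the relaxation of the whole loss landscape and is not a claim about the speed of a training algorithm.

Three questions remain: (1) \textbf{Faster diffusion}: the term $-2(1-\eta)z^2$ in Theorem~\ref{thm:sub} changes sign at $\eta=1$, and we do not know whether convergence persists for all data beyond that value; (2) \textbf{Singularity models}: Theorem~\ref{thm:blow} does not describe the blow-up profile; (3) \textbf{Higher dimensions}: for $n\ge3$ we have determined only the equilibria.

\appendix[Local Existence and Regularity]
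Put $Z=dL$, $U=(K,\nabla^2L)$ and $W_k=\int|\nabla^kU|^2$. Let $*$ denote contractions whose coefficients are bounded uniformly for $\eta\in[0,1]$. The metric has time derivative of the form $U+Z*Z$, and the connection has time derivative of the form $\nabla K+U*Z$. By \eqref{eq:evol} and commutation of derivatives,
\begin{align*}
\partial_tK&=\tfrac12\Delta K+Z*\nabla^3L+U*U,\\
\partial_t\nabla^2L&=\eta\Delta\nabla^2L+Z*\nabla K+U*U+U*Z*Z .
\end{align*}
Differentiate $k$ times, pair with $\nabla^kU$, and integrate. In the term $\nabla^kK*Z*\nabla^{k+3}L$, integrate by parts once. Apart from the diffusion terms, every term involving $k+1$ derivatives of $U$ is then bounded by $C|Z||\nabla^kU||\nabla^{k+1}K|$. Young's inequality absorbs the last factor into the diffusion of $K$. We obtain
\begin{equation}\label{eq:W}
W_k'\le-\frac\eta2W_{k+1}+C_k\sum\int|Z|^b\prod_{i=1}^a|\nabla^{j_i}U|,
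\end{equation}
with $C_k$ independent of $\eta$. The sum runs over
\[
j_i\le k,\qquad a\ge2,\qquad2a+b\ge6,\qquad\textstyle\sum_ij_i+2a+b=2k+6 .
\]

We use Hamilton's interpolation inequalities \cite[\S12]{Ham82}, whose constants do not depend on the metric. For $0<j\le k$,
\[
\|\nabla^jU\|_{2k/j}\le C\|U\|_\infty^{1-j/k}\|\nabla^kU\|_2^{j/k},\qquad\|\nabla^jU\|_2\le C\|U\|_2^{1-j/k}\|\nabla^kU\|_2^{j/k}.
\]
By Kato's inequality and the usual iteration, \eqref{eq:sob} and an area bound imply, for tensors $F$ and $2\le p<\infty$,
\[
\|F\|_p\le C\|F\|_2^{2/p}\|F\|_{W^{1,2}}^{1-2/p},\qquad\|F\|_\infty\le C\|F\|_{W^{2,2}} .
\]
Finally, on a bounded time interval, uniform bounds for $Z$ and all $\nabla^kU$ keep the metrics uniformly equivalent and bound all derivatives of $(g,L)$ in fixed coordinates. This follows by integration in time, as in \cite[\S14]{Ham82}.

\begin{lemma}[Local Existence]\label{lem:local}
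For $0\le\eta\le1$, a solution exists for a short time on every closed surface. For $\eta>0$ it is unique.
\end{lemma}
\begin{proof}
Let $\eta>0$. The metric equation is $\partial_tg=-\Ric+2T$, and $T$ contains only first derivatives. In DeTurck's gauge \cite{DeT} the system has the diagonal principal part $(\frac12g^{ij}\partial_i\partial_jg,\ \eta g^{ij}\partial_i\partial_jL)$. It is strictly parabolic, and DeTurck's argument gives existence and uniqueness.

We now bound these solutions independently of $\eta$. Put $\mathcal W=1+D(0)+W_0+W_1+W_2$. As long as $\frac12g_0\le g\le2g_0$, inequality \eqref{eq:sob} is uniform, so $\|U\|_\infty+\|Z\|_\infty\le C\mathcal W^{1/2}$. In \eqref{eq:W} we have $\sum j_i\le2k$. H\"older's inequality and the first interpolation inequality give $W_k'\le C_k\mathcal W^{N_k}(1+W_k)$ for some $N_k$.

The cases $k\le2$ close to an ordinary differential inequality for $\mathcal W$, and $|\partial_tg|\le C\mathcal W$. So on a time interval independent of $\eta$, the metric bounds persist, and $\mathcal W$ and then all $W_k$ stay bounded. The solutions therefore exist on that interval, with uniform bounds on all derivatives. A subsequential limit as $\eta\to0$ solves the system with $\eta=0$.
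\end{proof}

\begin{lemma}[Continuation]\label{lem:reg}
Let $0<\eta\le1$ and $\chi(M)=0$. Suppose that on $[0,t_*)$, with $t_*\le\infty$, inequality \eqref{eq:sob} holds uniformly and $\int_0^{t_*}H\,dt<\infty$. Then $H'\le CH$, and $Z$ and all $\nabla^kU$ are uniformly bounded. If $t_*<\infty$, the solution extends past $t_*$.
\end{lemma}
\begin{proof}
Let $\rho=(|U|^2+u^2)^{1/2}$. Then $H=\int\rho^2$ and $|\nabla\rho|^2\le|\nabla U|^2+4\rho^3$. By \eqref{eq:evol}, $\frac d{dt}\int u^2\le\frac\eta4W_1+C\int\rho^3$. Adding \eqref{eq:W} with $k=0$ gives
\[
H'\le-\frac\eta4\|\nabla\rho\|_2^2+C\int\rho^3,\qquad\text{where}\quad\int\rho^3\le CH\big(\|\nabla\rho\|_2+H^{1/2}\big).
\]
So $H'\le CH(1+H)$. Since $H$ is integrable, $\log(1+H)$ is bounded, and hence $H'\le CH$. It follows that $\|U\|_2$ and every $\|Z\|_p$ with $p<\infty$ are bounded.

Let $k\ge1$ and $\mathcal M=1+W_{k+1}^{1/2}$. For $j\le k$, interpolation gives $\|\nabla^jU\|_p\le C\mathcal M^{(j+1-2/p)/(k+1)}$. In each term of the sum in \eqref{eq:W}, apply H\"older's inequality with exponent $4$ for $|Z|^b$ and exponent $4a/3$ for each other factor. The term is at most $C\mathcal M^\theta$, where
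\[
\theta=\frac{\sum j_i+a-\frac32}{k+1}=\frac{2k+\frac92-a-b}{k+1}<2,
\]
because $a+b\ge3$. Also $W_k\le C\mathcal M^{2k/(k+1)}$. Young's inequality now gives $W_k'\le-W_k+C$. So all $W_k$ are bounded, and the pointwise bounds follow. If $t_*<\infty$, the solution has a smooth limit at $t_*$, and Lemma~\ref{lem:local} continues it.
\end{proof}

\begin{thebibliography}{99}
\bibitem{LB} M. Lei, C. Baehr, ``Geometric meta-learning via coupled Ricci flow: Unifying knowledge representation and quantum entanglement,'' arXiv preprint, March 2025.
\bibitem{CCDMM} G. Catino, L. Cremaschi, Z. Djadli, C. Mantegazza, L. Mazzieri, ``The Ricci--Bourguignon flow,'' \emph{Pacific J. Math.}, 2017.
\bibitem{Ham88} R. S. Hamilton, ``The Ricci flow on surfaces,'' \emph{Contemp. Math.}, vol. 71, 1988.
\bibitem{List} B. List, ``Evolution of an extended Ricci flow system,'' \emph{Comm. Anal. Geom.}, 2008.
\bibitem{Mul} R. M\"uller, ``Ricci flow coupled with harmonic map flow,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 2012.
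\bibitem{LS} J. Lott, N. Sesum, ``Ricci flow on three-dimensional manifolds with symmetry,'' \emph{Comment. Math. Helv.}, 2014; arXiv:1102.4384.
\bibitem{BR} R. Buzano, M. Rupflin, ``Smooth long-time existence of Harmonic Ricci Flow on surfaces,'' \emph{J. London Math. Soc.}, 2017; arXiv:1510.03643.
\bibitem{Str} M. Struwe, ``Curvature flows on surfaces,'' \emph{Ann. Sc. Norm. Super. Pisa}, 2002.
\bibitem{Per} G. Perelman, ``The entropy formula for the Ricci flow and its geometric applications,'' arXiv:math/0211159.
\bibitem{Cao} X. Cao, ``First eigenvalues of geometric operators under the Ricci flow,'' \emph{Proc. Amer. Math. Soc.}, 2008.
\bibitem{Li} J.-F. Li, ``Eigenvalues and energy functionals with monotonicity formulae under Ricci flow,'' \emph{Math. Ann.}, 2007; arXiv:math/0701548.
\bibitem{CM} T. H. Colding, W. P. Minicozzi II, ``Estimates for parametric elliptic integrands,'' \emph{Int. Math. Res. Not.}, 2002.
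\bibitem{Cas} P. Castillon, ``An inverse spectral problem on surfaces,'' \emph{Comment. Math. Helv.}, 2006.
\bibitem{Xu} K. Xu, ``On closed surfaces with nonnegative curvature in the spectral sense,'' arXiv preprint, 2022.
\bibitem{Har} P. Hartman, ``Geodesic parallel coordinates in the large,'' \emph{Amer. J. Math.}, 1964.
\bibitem{SST} K. Shiohama, T. Shioya, M. Tanaka, \emph{The Geometry of Total Curvature on Complete Open Surfaces}, Cambridge Univ. Press, 2003.
\bibitem{BHS} M. Bonk, J. Heinonen, E. Saksman, ``The quasiconformal Jacobian problem,'' \emph{Contemp. Math.}, vol. 355, 2004.
\bibitem{Ham82} R. S. Hamilton, ``Three-manifolds with positive Ricci curvature,'' \emph{J. Differential Geom.}, 1982.
\bibitem{DeT} D. DeTurck, ``Deforming metrics in the direction of their Ricci tensors,'' \emph{J. Differential Geom.}, 1983.
\end{thebibliography}

\end{document}
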